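# Estimating the normalization of an IPW estimator can beat knowing it

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptively normalized inverse probability weighted (IPW) estimator of Khan and Ugander approximates an oracle that knows the variance-minimizing normalization. We ask what it costs to estimate this normalization. The oracle's mean squared error is the minimum of the expectation of a variance estimate. We show that the mean squared error of the feasible estimator is the *expectation of the minimum*, up to an explicit remainder. This holds for every sample size, all bounded responses and all positive sampling probabilities, with no overlap assumption. Estimating the normalization therefore never costs more than the remainder, and it can beat the oracle by a factor of order $\sqrt n$. The unmodified estimator is also minimax up to the same remainder, with leading constant one. The formula extends to augmented IPW estimators whose outcome model minimizes estimated variance over a bounded, finite-dimensional convex class.

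## 1 Introduction

Suppose that $n$ units have responses $Y_1,\dots,Y_n$, and that $Y_k$ is seen only when an independent indicator $I_k\sim\mathrm{Ber}(p_k)$ equals one. To estimate the mean response $\bar Y$, put

$$w_k=\frac{I_k}{p_k},\qquad \hat S=\sum_k w_kY_k,\qquad \hat n=\sum_k w_k,\qquad g_k=\frac{1-p_k}{p_k}.$$

Trotter and Tukey [20] proposed the estimators

$$\hat\mu_\lambda=\frac{\hat S}{(1-\lambda)n+\lambda\hat n},\qquad\lambda\in\mathbb R,$$

which include Horvitz–Thompson ($\lambda=0$) and Hájek ($\lambda=1$). The linearization of $\hat\mu_\lambda$ is

$$\hat\mu(\beta)=\frac{\hat S}{n}+\beta\Big(1-\frac{\hat n}{n}\Big)$$

with $\beta=\lambda\bar Y$. For fixed $\beta$ this is unbiased, and its variance $v(\beta)$ has the unbiased estimate

$$\hat v(\beta)=\frac1{n^2}\sum_k w_kg_k(Y_k-\beta)^2 .$$

Khan and Ugander [12] learn the best value $\lambda^*$ from the data. Their *adaptively normalized* estimator is $\hat\mu_{\rm AN}=\hat\mu(\hat\beta)$, where $\hat\beta$ minimizes $\hat v$. They prove that it matches the oracle asymptotically when the $p_k$ are bounded away from zero and one.

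What is the finite-sample price of estimating the normalization? One expects it to be positive, especially when some $p_k$ are tiny, since $\hat\beta$ involves squared inverse probabilities. One also expects $\min_\beta\hat v(\beta)$ to understate the error, since it is an in-sample minimum. We show that both effects are confined to a small explicit remainder:

$$\text{oracle MSE}=\min_\beta\,\mathbb E\,\hat v(\beta),\qquad\qquad \mathrm{MSE}(\hat\mu_{\rm AN})\approx\mathbb E\,\min_\beta\,\hat v(\beta).$$

The second expression is never larger than the first, and it can be smaller by an unbounded factor. Section 3 makes this precise and compares $\hat\mu_{\rm AN}$ with every $\hat\mu_\lambda$ and with the minimax risk. Section 4 treats covariates, treatment effects and super-populations.

**Motivation for the formula.** Take $n$ odd. Let unit 1 have $Y_1=1$ and $p_1=1/a$, and let all other units have $Y_k=0$ and $p_k=1/2$. Suppose we observe unit 1 and exactly half of the others. For $a=n$, the Horvitz–Thompson and Hájek errors are about $1$ and $1/2$. In contrast, for every $a\ge1$,

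$$0\le\hat\mu_{\rm AN}-\bar Y=\frac1n\cdot\frac{(a-1)(n-1)}{a(a-1)+n-1}\le\frac1{2\sqrt n}.$$

A unit with a huge weight pulls $\hat\beta$ onto its own response. This is overfitting, but it removes exactly the residual that the huge weight would have multiplied. The estimator protects itself against the largest weight in the sample, and we will see that for squared error this is enough.

### 1.1 Related work

Using the weights as control variates goes back at least to Hesterberg [8]. The closest results to ours are the asymptotic comparisons in [12] and their counterparts in off-policy evaluation [11, 21]. For a related estimator, Zhao [22] proves that estimated and known coefficients give the same asymptotic variance. Under independent sampling that result requires $\min_kp_k\gtrsim n^{-a}$ for some $a<1/4$. In these works the oracle is a benchmark to be matched. We know of no earlier two-sided finite-sample formula for the risk with an estimated coefficient that holds without overlap. The gain we find differs from the known benefit of estimating propensity scores [10], which is a first-order projection effect.

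Fitting an outcome model by minimizing estimated variance was developed by Rubin and van der Laan [19] and by Cao, Tsiatis and Davidian [4]; see also [5]. Mou, Wainwright and Bartlett [18] prove oracle inequalities for a closely related cross-fitted estimator. They allow nonparametric classes and unbounded responses, but need finite weighted second moments and a small-ball condition, and their approximation error carries a constant factor. Our Theorem 5 has leading constant one and no condition on the probabilities or the covariate design.

Small probabilities are usually handled by explicit trimming [9, 17], and it is classical that deleting the largest terms of a heavy-tailed sum improves its integrability. Ma, Zhu, Jiao and Wainwright [16] show that a suitably thresholded estimator is minimax up to constants in multi-armed bandits. We borrow the division into small and large probabilities from this literature, but use it only in the analysis. The proof of Theorem 5 also uses localization and offset processes [2, 15].

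## 2 Problem formulation and notation

The responses and probabilities are fixed until Section 4.3, and the probabilities are known.

**Assumption 1** (Boundedness). For all $k$, $|Y_k|\le M$ and $0<p_k\le1$.

We write $\|Z\|=(\mathbb EZ^2)^{1/2}$ and $\mathrm{RMSE}(\hat\mu)=\|\hat\mu-\bar Y\|$. We set $0/0=0$, and count any other division by zero as an infinite error. The coefficient of $\hat\mu_{\rm AN}$, written $\hat T/\hat\pi$ in [12], is

$$\hat\beta=\frac{\sum_kw_kg_kY_k}{\sum_kw_kg_k}\in[-M,M].$$

Let $\hat v_{\min}=\hat v(\hat\beta)$ and $v_{\min}=\min_\beta v(\beta)$.

Given $t\in(0,1]$, call unit $k$ *rare* if $p_k<t$ and *common* otherwise. Define

$$m_t=\#\{k:p_k<t\},\qquad G_t=\sum_{k:\,p_k\ge t}g_k,\qquad \varepsilon=\frac1n\min_{0<t\le1}\Big(m_t+\frac1t\Big).$$

Roughly, $\varepsilon$ is the largest fraction of the population that the sample can miss entirely with constant probability. If all $p_k\ge\delta$, then $\varepsilon\le1/(n\delta)$. Making a further $j$ probabilities arbitrarily small increases $\varepsilon$ by at most $j/n$.

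## 3 The risk of adaptive normalization

### 3.1 The cost of estimating $\lambda^*$

Our main result is the following. Proofs not given in the text are in Appendix A.

**Theorem 1.** *Under Assumption 1,*

$$\Big|\,\mathrm{RMSE}(\hat\mu_{\rm AN})-\sqrt{\mathbb E\,\hat v_{\min}}\,\Big|\le8M\varepsilon\qquad\text{and}\qquad|\mathbb E\hat\mu_{\rm AN}-\bar Y|\le8M\varepsilon .$$

Since $\mathbb E\hat v_{\min}\le v_{\min}$, we obtain the oracle inequality

$$\mathrm{RMSE}(\hat\mu_{\rm AN})\le\sqrt{v_{\min}}+8M\varepsilon.\tag{1}$$

The order of the remainder cannot be improved in general, even by changing the estimator. Give $m$ units probability $1/(2m)$ and the rest probability one. Consider the two populations in which these $m$ units all have response $M$, or all have response $-M$, and the other responses are zero. Both have $v_{\min}=\hat v_{\min}=0$, and they produce identical data with probability at least $1/2$. Every estimator therefore has RMSE at least $Mm/(\sqrt2\,n)\ge M\varepsilon/3$ on one of them.

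### 3.2 Comparison with fixed normalizations

Inequality (1) compares $\hat\mu_{\rm AN}$ with the linearization of $\hat\mu_\lambda$. Without overlap, $\hat\mu_\lambda$ itself can be much better than its linearization; the Hájek estimator, for instance, is always bounded. The next result concerns the exact risk.

**Theorem 2.** *Under Assumption 1, for every $\lambda\in\mathbb R$,*

$$\mathrm{RMSE}(\hat\mu_\lambda)\ge\sqrt{\mathbb E\,\hat v_{\min}}-14\max(1,\lambda^2)M\varepsilon .$$

*Consequently, $\mathrm{RMSE}(\hat\mu_{\rm AN})\le\mathrm{RMSE}(\hat\mu_\lambda)+22\max(1,\lambda^2)M\varepsilon$.*

Here $\lambda$ may be chosen with knowledge of the whole population. The cases $\lambda=0,1$ give a finite-sample form of the dominance result of [12] that needs no overlap.

### 3.3 The gain from estimating $\lambda^*$

The oracle variance can diverge as probabilities tend to zero. The expected minimum has a bound that does not depend on the probabilities of the rare units at all.

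**Theorem 3.** *Suppose Assumption 1 holds. For $t\in(0,1]$, let $V_t=\min_\beta\sum_{k:\,p_k\ge t}g_k(Y_k-\beta)^2$. Then*

$$n^2\,\mathbb E\,\hat v_{\min}\le V_t+4M^2m_t\sqrt{G_t}+2M^2m_t^2\le M^2\big(\sqrt{G_t}+2m_t\big)^2 .$$

*Proof.* Let $\beta_t\in[-M,M]$ attain $V_t$. Let $w^*$ be the largest $w_k$ among rare units, with $w^*=0$ if there are none. If $w^*\le\sqrt{G_t}$, set $\beta'=\beta_t$. Otherwise let $\beta'$ be the response of a rare unit attaining $w^*$.

We have $w_kg_k\le w_k^2$. The squares of all rare weights but the largest sum to at most $P=\sum_{j<k}w_jw_k$, where the sum is over rare units. Since $\beta'$ depends only on the rare indicators, the conditional mean of $n^2\hat v(\beta')$ given those indicators is at most

$$V_t+4M^2\min\{(w^*)^2,G_t\}+4M^2P .$$

Now use $\min\{(w^*)^2,G_t\}\le w^*\sqrt{G_t}$, together with $\mathbb Ew^*\le m_t$, $\mathbb EP\le m_t^2/2$ and $\hat v_{\min}\le\hat v(\beta')$. The second inequality follows from $V_t\le M^2G_t$. ∎

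This explains why only the largest weight matters. Although $\mathbb Ew_k^2=1/p_k$ can be enormous, $\mathbb Ew_jw_k=1$ whenever $j\ne k$.

### 3.4 Connections to trimming and minimax estimation

Theorem 3 resembles the bound for an estimator trimmed at level $t$, but it holds for all $t$ at once. Define the minimax error for the given probabilities by

$$R^*=\inf_{\hat\mu}\ \sup_{Y\in[-M,M]^n}\mathrm{RMSE}(\hat\mu).$$

The competing estimators may use $M$ and all of $p_1,\dots,p_n$.

**Theorem 4.** *For all $n$ and all $p_1,\dots,p_n\in(0,1]$,*

$$\sup_{Y\in[-M,M]^n}\mathrm{RMSE}(\hat\mu_{\rm AN})\le\min\{R^*+12M\varepsilon,\ \ 86R^*\}.$$

Thus $\hat\mu_{\rm AN}$ always attains the minimax rate, and it attains the minimax constant whenever $M\varepsilon=o(R^*)$. For example, if $p_k=k/n$ then $\varepsilon\le2/\sqrt n$, and the proof gives $R^*\sim M\sqrt{\log n/(2n)}$.

It is essential that $\hat\beta$ is fitted in sample. If the coefficient applied to unit $k$ is computed without $I_k$, as in cross-fitting, the estimator is unbiased. Aronow and Lopatto [1, Theorem 1] show that every unbiased estimator has worst-case MSE at least $M^2n^{-2}\sum_kg_k$, which diverges as any one probability tends to zero.

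## 4 Applications

### 4.1 AIPW estimation

For a vector of predictions $f\in\mathbb R^n$, the augmented IPW (AIPW) estimator and its variance estimate are

$$\hat\mu(f)=\frac1n\sum_k\{f_k+w_k(Y_k-f_k)\},\qquad\hat v(f)=\frac1{n^2}\sum_kw_kg_k(Y_k-f_k)^2 .$$

Put $v(f)=\mathbb E\hat v(f)$. Constant vectors recover the definitions of Section 1.

**Theorem 5.** *Suppose Assumption 1 holds. Let $\mathcal F\subset[-M,M]^n$ be nonempty, compact and convex, with affine dimension at most $d\ge1$. Let $\hat f$ be any minimizer of $\hat v$ over $\mathcal F$, and put $\varepsilon_d=n^{-1}\min_t(m_t+d/t)$. For an absolute constant $C$,*

$$\Big|\,\mathrm{RMSE}(\hat\mu(\hat f))-\sqrt{\mathbb E\min_{f\in\mathcal F}\hat v(f)}\,\Big|\le CM\varepsilon_d .$$

*In particular, $\mathrm{RMSE}(\hat\mu(\hat f))\le\min_{f\in\mathcal F}\sqrt{v(f)}+CM\varepsilon_d$. If $\mathcal F$ contains all constant vectors in $[-M,M]^n$, then also $\mathrm{RMSE}(\hat\mu(\hat f))\le R^*+CM\varepsilon_d$.*

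A typical $\mathcal F$ consists of the linear predictors in $d$ covariates, including an intercept, whose values lie in $[-M,M]$. The model may be misspecified, and the covariates may be collinear or have points of high leverage.

### 4.2 ATE estimation

Let unit $k$ have potential outcomes $Y_k(1),Y_k(0)\in[-M,M]$ and treatment probability $p_k\in(0,1)$. The estimator $\hat\tau_{\rm AN}$ of the average treatment effect (ATE) in [12] normalizes each arm separately. By the triangle inequality, its RMSE is at most the sum of the two bounds from Theorem 1.

Setting one arm's outcomes to zero reduces ATE estimation to mean estimation in the other arm. Theorem 4 therefore shows that the worst-case RMSE of $\hat\tau_{\rm AN}$ is at most $172$ times the minimax error for the ATE, in every Bernoulli design.

### 4.3 Super-population means

Now let $(Y_k,p_k)$ be i.i.d., with the indicators drawn as before given these pairs. Let $\mu=\mathbb EY_1$ and

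$$\bar\varepsilon=\inf_{0<t\le1}\Big\{\mathbb P(p_1<t)+\frac1{nt}\Big\}.$$

**Corollary 1.** *If Assumption 1 holds almost surely, then*

$$\Big|\,\|\hat\mu_{\rm AN}-\mu\|-\sqrt{\mathbb E\,\hat v_{\min}+\operatorname{var}(Y_1)/n}\,\Big|\le36M\bar\varepsilon .$$

*Proof.* Since $m_t$ is binomial, $\|m_t\|\le n\mathbb P(p_1<t)+1/2$, so $\|\varepsilon\|\le\frac32\bar\varepsilon$. Let $a=\|\hat\mu_{\rm AN}-\bar Y\|$ and $c=\|\bar Y-\mu\|$. Applied conditionally on the population, Theorem 1 gives $|a-(\mathbb E\hat v_{\min})^{1/2}|\le8M\|\varepsilon\|$. Its bias bound gives

$$\big|\,\|\hat\mu_{\rm AN}-\mu\|^2-a^2-c^2\big|\le16Mc\|\varepsilon\|.$$

Hence $\|\hat\mu_{\rm AN}-\mu\|$ is within $16M\|\varepsilon\|$ of $\sqrt{a^2+c^2}$. Add the two errors. ∎

If $\mathbb E[1/p_1]<\infty$, then $\mathbb P(p_1<t)=o(t)$, and so $\bar\varepsilon=o(n^{-1/2})$.

## 5 Examples

We work out two settings analytically to show how large the gain can be.

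### 5.1 A population on which every oracle loses

Let $n=m^2$ with $m\ge4$ even. Give $m$ units probability $1/n$, half with response $1$ and half with response $-1$. Give the other units probability $1/2$ and response $1$.

**Proposition 1.** *On this population, $\hat\mu_{\rm AN}$ has MSE at most $225/n$. Every $\hat\mu(\beta)$ with fixed $\beta$ has MSE at least $1/(40\sqrt n)$. So does every estimator $\hat S/N(\hat n)$, for any function $N$, and in particular every $\hat\mu_\lambda$.*

*Proof.* Take $t=1/2$. Theorem 3 gives $\mathbb E\hat v_{\min}\le6/n$, and $\varepsilon\le3/(2\sqrt n)$. By Theorem 1, $\mathrm{RMSE}(\hat\mu_{\rm AN})\le15/\sqrt n$. The rare units alone give $v(\beta)\ge m(n-1)/n^2$, which proves the second claim.

For the third, let $A$ be the sum of the common weights. Since $\mathbb E(A-n)^2\le2n$, we have $A\in[n/2,3n/2]$ with probability at least $1/2$. Independently, exactly one rare unit is observed with probability at least $3/(4m)$. Given these events and $A$, the denominator is fixed, and $\hat S$ is equally likely to be $A+n$ or $A-n$. As $|A-n|\le(A+n)/3$, one of the two estimates has error at least $\bar Y/2\ge3/8$. The MSE is therefore at least

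$$\frac12\cdot\frac3{4m}\cdot\frac12\cdot\frac9{64}>\frac1{40m}.\qquad∎$$

### 5.2 Responses independent of the probabilities

Under overlap, $\hat\mu_{\rm AN}$ and the Hájek estimator have the same asymptotic variance when $Y_k$ and $p_k$ are independent [12]. Without overlap, their mean squared errors separate.

In the model of Section 4.3, let $\mathbb P(p_1\le t)=t^\gamma$ with $0<\gamma\le1$. Let $Y_1$ be bounded and independent of $p_1$, with mean zero and variance $\sigma^2>0$. The mean squared errors for $\mu$ are as follows.

| Estimator | $\gamma=1$ | $\gamma<1$ |
|---|---|---|
| $\hat\mu(\beta)$, any fixed $\beta$ | $\infty$ | $\infty$ |
| Hájek | $\ge(1-o(1))\,\sigma^2\log n/n$ | $\ge c\,n^{-\gamma}$ |
| $\hat\mu_{\rm AN}$ | $\le(\tfrac12+o(1))\,\sigma^2\log n/n$ | $O(n^{-2\gamma/(1+\gamma)})$ |

The first row holds because $\mathbb Eg_1=\infty$. For the second, Jensen's inequality applied to $\sum_{k\ge2}w_k$ shows that the Hájek MSE satisfies

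$$\sigma^2n\,\mathbb E\frac{w_1^2}{\hat n^2}\ge\sigma^2n\,\mathbb E\frac{p_1}{(1+np_1)^2},$$

and integrating gives the stated bounds.

For the third, take $t=n^{-1/(1+\gamma)}$. Then $\|m_t\|$ and $n\bar\varepsilon$ are $O(n^{1/(1+\gamma)})$. Also $\mathbb EV_t\le\sigma^2\mathbb EG_t$, where $\mathbb EG_t\le\frac12n\log n$ if $\gamma=1$ and $\mathbb EG_t=O(n^{2/(1+\gamma)})$ if $\gamma<1$. Now apply Theorem 3, Cauchy–Schwarz and Corollary 1.

## 6 Discussion

Adaptive normalization was derived to minimize an asymptotic variance under overlap. We have shown that its finite-sample risk is governed by the minimized variance *estimate*. This is why it can beat its own oracle, and why it handles the extreme weights of Basu's elephant example [3] without trimming.

The results have limits. The constants are not optimized, and when $M\varepsilon$ is comparable to the main term, Theorem 1 does not determine the leading constant of the risk. Squared error is also a borderline case. With $p=(\delta/2,\delta)$ and $Y=(1,0)$, both units are observed with probability $\delta^2/2$, and then $\hat\mu_{\rm AN}\sim-1/(5\delta)$. So moments of order above two are not bounded uniformly in the probabilities. Projecting the estimate onto $[-M,M]$ removes such values and preserves all our RMSE upper bounds. Finally, we have not treated estimated propensities or the coverage of confidence intervals based on $\hat v_{\min}$.

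## References

1. P. M. Aronow and P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.
2. P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Annals of Statistics* 33, 2005.
3. D. Basu. An essay on the logical foundations of survey sampling, part I. In *Foundations of Statistical Inference*, 1971.
4. W. Cao, A. A. Tsiatis and M. Davidian. Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. *Biometrika* 96, 2009.
5. M. Farajtabar, Y. Chow and M. Ghavamzadeh. More robust doubly robust off-policy evaluation. *ICML*, 2018.
6. R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
7. E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.
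8. T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37, 1995.
9. J. B. Hill and S. Chaudhuri. Heavy tail robust estimation and inference for average treatment effects. arXiv:2412.08458, 2024.
10. K. Hirano, G. W. Imbens and G. Ridder. Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* 71, 2003.
11. O. Jeunen and S. Gupta. Additive control variates dominate self-normalisation in off-policy evaluation. arXiv:2602.14914, 2026.
12. S. Khan and J. Ugander. Adaptive normalization for IPW estimation. arXiv:2106.07695, 2021.
13. T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Annals of Probability* 33, 2005.
14. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
15. T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
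16. C. Ma, B. Zhu, J. Jiao and M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781, 2021.
17. X. Ma and J. Wang. Robust inference using inverse probability weighting. *Journal of the American Statistical Association* 115, 2020.
18. W. Mou, M. J. Wainwright and P. L. Bartlett. Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075, 2022.
19. D. B. Rubin and M. J. van der Laan. Empirical efficiency maximization. *International Journal of Biostatistics* 4, 2008.
20. H. F. Trotter and J. W. Tukey. Conditional Monte Carlo for normal samples. *Symposium on Monte Carlo Methods*, 1954.
21. N. Vlassis, A. Chandrashekar, F. Amat Gil and N. Kallus. Control variates for slate off-policy evaluation. *NeurIPS*, 2021.
22. J. Zhao. Optimal control variates for survey sampling and causal inference. arXiv:2608.15333, 2026.

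## A Technical proofs

Except in Section A.4, we rescale so that $M=1/2$. Fix $t\in(0,1]$ and write $u=1/t$, $m=m_t$ and $G=G_t$. Let $\mathcal R$ and $\mathcal C$ be the sets of rare and common units, and let $\mathcal G$ be the $\sigma$-field generated by the rare indicators.

The variables $\xi_k=w_k-1$ are independent, with mean zero and variance $g_k$. For $k\in\mathcal C$ we have $|\xi_k|\le u$ and $g_k\le u$. Identify scalars with constant vectors, and define

$$e(f)=\sum_k\xi_k(Y_k-f_k)=n(\hat\mu(f)-\bar Y),\qquad Q(f)=n^2\hat v(f),$$

$$|r|_{\mathcal C}^2=\sum_{\mathcal C}g_kr_k^2,\qquad|r|_{\mathcal R}^2=\sum_{\mathcal R}w_kg_kr_k^2,\qquad\bar Q(f)=|Y-f|_{\mathcal C}^2+|Y-f|_{\mathcal R}^2 .$$

Then

$$Q(f)-\bar Q(f)=\sum_{\mathcal C}\xi_kg_k(Y_k-f_k)^2,\tag{2}$$

so $\mathbb E[Q(f)\mid\mathcal G]=\bar Q(f)$ whenever $f$ is $\mathcal G$-measurable.

Let $D=\sum_{\mathcal C}\xi_k$. For constants $|a_k|\le a$, expanding the product and using $\mathbb E\xi_k^4\le u^2g_k$ gives $\mathbb E(D\sum_{\mathcal C}a_k\xi_k)^2\le a^2(3G^2+u^2G)$. Hence

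$$\Big\|D\sum_{\mathcal C}a_k\xi_k\Big\|\le2aG\qquad\text{if }G\ge u^2.\tag{3}$$

### A.1 Separating rare and common units

The key fact is that, on rare units, the realized error is close in size to the square root of the realized variance estimate. This holds for all residual vectors at once, so overfitting cannot affect it.

**Lemma 1.** *There is a $\mathcal G$-measurable $\Xi\ge0$ with $\|\Xi\|\le2m$ such that*

$$\Big|\,\big|\textstyle\sum_{\mathcal R}\xi_kr_k\big|-|r|_{\mathcal R}\Big|\le\Xi\qquad\text{for all }r\in[-1,1]^n .$$

*Proof.* All sums are over $\mathcal R$. Since $\xi_k=I_kg_k-(1-I_k)$, the sums $\sum\xi_kr_k$ and $\sum I_kg_kr_k$ differ by at most $m$. Since $w_kg_k=I_k(g_k^2+g_k)$,

$$\Big|\Big(\sum_kI_kg_kr_k\Big)^2-|r|_{\mathcal R}^2\Big|\le P:=\sum_{j\ne k}I_jI_kg_jg_k+\sum_kI_kg_k .$$

As $\mathbb EI_kg_k\le1$, we have $\mathbb EP\le m^2$. Take $\Xi=m+\sqrt P$ and use $|x-y|\le|x^2-y^2|^{1/2}$ for $x,y\ge0$. ∎

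**Lemma 2.** *If $f$ is $\mathcal G$-measurable and $\max_k|Y_k-f_k|\le L$, then*

$$\big|\,\|e(f)\|-\sqrt{\mathbb EQ(f)}\,\big|\le2Lm\qquad\text{and}\qquad|\mathbb Ee(f)|\le2Lm .$$

*Proof.* With $r=Y-f$,

$$\mathbb E[e(f)^2\mid\mathcal G]=|r|_{\mathcal C}^2+\Big(\sum_{\mathcal R}\xi_kr_k\Big)^2,\qquad\mathbb E[Q(f)\mid\mathcal G]=|r|_{\mathcal C}^2+|r|_{\mathcal R}^2 .$$

By Lemma 1, the square roots of these two quantities differ by at most $L\Xi$. Taking $L^2$ norms gives the first claim. For the second, the common units contribute mean zero, and $\mathbb E|\xi_k|\le2$. ∎

**Lemma 3.** *Let $\hat f$ minimize $Q$ over $\mathcal F\subset[-\frac12,\frac12]^n$, and let $\bar f\in\mathcal F$ be $\mathcal G$-measurable. Put $h=\hat f-\bar f$ and $\Gamma=Q(\bar f)-Q(\hat f)\ge0$. Then both $\big|\,\|e(\hat f)\|-(\mathbb EQ(\hat f))^{1/2}\big|$ and $|\mathbb Ee(\hat f)|$ are at most*

$$4m+\Big\|\sum_{\mathcal C}\xi_kh_k\Big\|+\big\|\,|h|_{\mathcal R}\big\|+\sqrt{\mathbb E\Gamma}.\tag{4}$$

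*Proof.* We have $e(\bar f)-e(\hat f)=\sum_{\mathcal C}\xi_kh_k+\sum_{\mathcal R}\xi_kh_k$. By Lemma 1, the last sum has norm at most $\|\,|h|_{\mathcal R}\|+2m$. Now apply Lemma 2 to $\bar f$ with $L=1$, and note that

$$0\le\sqrt{\mathbb EQ(\bar f)}-\sqrt{\mathbb EQ(\hat f)}\le\sqrt{\mathbb E\Gamma}.\qquad∎$$

### A.2 Proof of Theorem 1

If $G=0$, every common unit has $p_k=1$. Then $\hat\beta$ is $\mathcal G$-measurable and Lemma 2 suffices.

Otherwise, let $\bar\beta\in[-\frac12,\frac12]$ minimize $\bar Q$ over constants. Put

$$h=\hat\beta-\bar\beta,\qquad A=\sum_{\mathcal R}w_kg_k,\qquad\psi(\beta)=\sum_{\mathcal C}\xi_kg_k(Y_k-\beta).$$

By (2), $Q'=\bar Q'-2\psi$. The equations $Q'(\hat\beta)=0$ and $\bar Q'(\bar\beta)=0$ therefore give

$$(G+A)h=\psi(\hat\beta),\qquad\Gamma=h^2\sum_kw_kg_k=h\,\psi(\bar\beta).$$

For $|\beta|\le\frac12$,

$$|\psi(\beta)|\le W:=\Big|\sum_{\mathcal C}\xi_kg_kY_k\Big|+\frac12\Big|\sum_{\mathcal C}\xi_kg_k\Big| .$$

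Each of the two terms is the absolute value of a linear form in $\xi$ with coefficients bounded by $u/2$. Hence $\|W\|\le u\sqrt G$. We can now bound the last three terms of (4).

- If $G\ge u^2$, then (3) gives $\|hD\|\le\|WD\|/G\le2u$. If $G<u^2$, then $|h|\le1$ gives $\|hD\|\le\sqrt G\le u$.
- Since $|h|_{\mathcal R}^2=Ah^2\le AW^2/(G+A)^2\le W^2/(4G)$, we have $\|\,|h|_{\mathcal R}\|\le u/2$.
- Since $\Gamma\le W^2/G$, we have $\mathbb E\Gamma\le u^2$.

Thus (4) is at most $4(m+u)$. Divide by $n$, minimize over $t$, and multiply by $2M$ to undo the rescaling. ∎

### A.3 Proof of Theorem 2

We compare $\hat\mu_\lambda$ with $\hat\mu(\bar\beta)$ for a suitable $\mathcal G$-measurable $\bar\beta$. Let

$$L=\max(1,|\lambda|),\qquad\kappa=|\lambda|/n,\qquad\beta_0=\lambda\bar Y,\qquad r=Y-\beta_0,$$

so that $|r_k|\le L$. Also let

$$X=\sum_{\mathcal R}w_k,\qquad\theta=\frac{\kappa X}{1+\kappa X},\qquad U=m+|D|,\qquad e_{\mathcal C}=\sum_{\mathcal C}\xi_kr_k .$$

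Then $e(\beta_0)=e_{\mathcal C}+\sum_{\mathcal R}w_kr_k-\sum_{\mathcal R}r_k$. Since $\theta^2\le\kappa X/4$, $\mathbb EX=m\le n$ and $G\le nu$,

$$\|\theta\|\,(m+\sqrt G)\le\tfrac12\sqrt L\,(m+\sqrt{mu})\le\tfrac14L(3m+u).\tag{5}$$

**Simplifying the denominator.** We have $\hat S-\bar Y\{n+\lambda(\hat n-n)\}=e(\beta_0)$ and $|\hat n-n|\le X+U$. Therefore

$$n|\hat\mu_\lambda-\bar Y|\ge\frac{|e(\beta_0)|}{1+\kappa X+\kappa U}\ge(1-\theta)|e(\beta_0)|-E,$$

where $E=(1-\theta)|e(\beta_0)|\min(1,\kappa U)$. By our conventions this also holds when the denominator of $\hat\mu_\lambda$ vanishes. Moreover,

$$E\le|e_{\mathcal C}|\min(1,\kappa U)+L\theta U+Lm .$$

If $G\le u^2$, the first term has norm at most $Lu$. Otherwise $u^2<G\le nu$, so $\sqrt G\le n$, and (3) bounds its norm by $\kappa L(m\sqrt G+2G)\le L^2(m+2u)$. As $\theta$ and $U$ are independent, (5) yields

$$\|E\|\le L^2\{2m+2u+\tfrac14(3m+u)\}.$$

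**Absorbing the shrinkage into the coefficient.** Let $s=\kappa\sum_{\mathcal R}w_kr_k/(1+\kappa X)$ and $\bar\beta=\beta_0+s$. Then $|s|\le L\theta$. Also $\bar\beta$ is a convex combination of $\beta_0$ and the responses, so $|Y_k-\bar\beta|\le L$. Using $sX=\theta\sum_{\mathcal R}w_kr_k$, we find

$$e(\bar\beta)-(1-\theta)e(\beta_0)=\theta e_{\mathcal C}-sD+sm-\theta\sum_{\mathcal R}r_k .$$

By independence and (5), this has norm at most $2L\|\theta\|(\sqrt G+m)\le\frac12L^2(3m+u)$.

Finally, Lemma 2 and $Q(\bar\beta)\ge Q(\hat\beta)$ give $\|e(\bar\beta)\|\ge(\mathbb EQ(\hat\beta))^{1/2}-2Lm$. The three losses sum to at most $L^2(\frac{25}4m+\frac{11}4u)\le7L^2(m+u)$. Rescaling proves the first claim, and Theorem 1 gives the second. ∎

### A.4 Proof of Theorem 4

Here we take $M=1$.

**Lemma 4.** *For every $t\in(0,1]$, $\;nR^*\ge\sqrt G-4u$.*

*Proof.* We use the van Trees inequality [6]. Suppose $\theta$ has a smooth prior density on an interval, vanishing at the endpoints, with Fisher information $J_0$. If the data come from a smooth family with Fisher information at most $J$, then every estimator of $c\theta$ has Bayes risk at least $c^2/(J+J_0)$.

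We may assume $\eta:=\sqrt{10}\,u/\sqrt G<1$. Let $a=\sqrt\eta/u$, and give $\theta$ the density proportional to $(1-\theta^2/a^2)^2$ on $[-a,a]$. Its information is $J_0=10/a^2=\eta G$. Set the rare responses to zero. Given $\theta$, let the common responses be independent signs with means $\theta g_k$, noting that $(\theta g_k)^2\le\eta$.

Condition on the indicators, and put

$$c=\sum_{\mathcal C}(1-I_k)g_k,\qquad J=\frac1{1-\eta}\sum_{\mathcal C}I_kg_k^2 .$$

The observed responses have Fisher information at most $J$. Given $\theta$, the unobserved total is independent of them, with mean $c\theta$ and variance at least $(1-\eta)\sum_{\mathcal C}(1-I_k)$. So the conditional Bayes risk for $n\bar Y$ is at least

$$(1-\eta)\sum_{\mathcal C}(1-I_k)+\frac{c^2}{J+J_0}.$$

Let $K=\sum_{\mathcal C}(1-p_k)g_k$. Then $\mathbb Ec=K$, $\mathbb EJ=K/(1-\eta)$ and $\sum_{\mathcal C}(1-p_k)=G-K$. Averaging over the indicators and using Cauchy–Schwarz,

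$$(nR^*)^2\ge(1-\eta)\Big(G-K+\frac{K^2}{K+J_0}\Big)\ge(1-\eta)(G-J_0)=(\sqrt G-\sqrt{10}\,u)^2.\qquad∎$$

**The additive bound.** Theorems 1 and 3 and Lemma 4 give

$$n\,\mathrm{RMSE}(\hat\mu_{\rm AN})\le\sqrt G+10m+8u\le nR^*+12(m+u).$$

Minimizing over $t$ gives the bound $R^*+12\varepsilon$.

**The multiplicative bound.** Order the units so that $p_1\le\dots\le p_n$. First suppose $p_1\le1/2$, and let $B\ge1$ be the largest index with $p_1+\dots+p_B\le1/2$. The two-population argument of Section 3.1, applied to the first $B$ units, gives $nR^*\ge B/\sqrt2$. If $B<n$, take $t=p_{B+1}$, which exceeds $1/(2B+2)$. If $B=n$, take $t=1$. In both cases $n\varepsilon\le5B$, so

$$R^*+12\varepsilon\le(1+60\sqrt2)R^*\le86R^*.$$

Now suppose $p_1>1/2$. Independent random signs as responses give $(nR^*)^2\ge\sum_k(1-p_k)\ge\frac12\sum_kg_k$. On the other hand, $|\hat\beta|\le1$ gives $\|e(\hat\beta)\|\le2(\sum_kg_k)^{1/2}$. The ratio is at most $2\sqrt2$. ∎

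### A.5 Proof of Theorem 5

We return to $M=1/2$. The letter $C$ denotes absolute constants.

**Lemma 5.** *Let $\mathcal H\subset[-1,1]^n$ contain $0$ and lie in a linear subspace of dimension at most $d$. Let $\phi_k:\mathbb R\to\mathbb R$ be $2u$-Lipschitz with $\phi_k(0)=0$. Then*

$$\Delta=\sup_{h\in\mathcal H}\Big\{\sum_{\mathcal C}\xi_k\phi_k(h_k)-\tfrac12|h|_{\mathcal C}^2\Big\}$$

*is nonnegative and satisfies $\|\Delta\|\le Cdu^2$.*

*Proof.* Discard units with $g_k=0$, for which $\xi_k=0$. Let $Z(\rho)\ge0$ be the supremum of $\sum_{\mathcal C}\xi_k\phi_k(h_k)$ over $h\in\mathcal H$ with $|h|_{\mathcal C}\le\rho$.

Introduce independent random signs $\sigma_k$. Symmetrization [7, Section 3.1] costs a factor 2. By the contraction inequality [14, Theorem 4.12], removing $\ell$-Lipschitz maps that vanish at zero from an absolute Rademacher supremum costs a factor $2\ell$. Applying it conditionally on $\xi$ gives

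$$\mathbb EZ(\rho)\le8u\,\mathbb E\sup_{h\in\mathcal H,\ |h|_{\mathcal C}\le\rho}\Big|\sum_{\mathcal C}\sigma_k\xi_kh_k\Big|\le8u\rho\sqrt d .$$

For the last step, the vector $(\sigma_k\xi_k/\sqrt{g_k})_k$ has identity covariance. Its projection onto the span of the vectors $(\sqrt{g_k}\,h_k)_k$ therefore has expected length at most $\sqrt d$.

Next we use [13, Theorem 1.1]. Let $Z$ be a countable supremum of sums of independent centered terms, where each term is bounded by $b$ and each sum has variance at most $V$. Then

$$\mathbb P(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{x^2}{2V+4b\,\mathbb EZ+3bx}\Big).$$

By continuity this applies to $Z(\rho)$, with $b=2u^2$ and $V=4u^2\rho^2$. Let $\rho_0=u\sqrt d$. Integrating the tail bound gives, for $\rho\ge\rho_0$,

$$\big(\mathbb EZ(\rho)^6\big)^{1/6}\le C\big(\mathbb EZ(\rho)+\sqrt V+b\big)\le C\rho\rho_0 .$$

Splitting $\mathcal H$ into dyadic shells,

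$$\Delta\le Z(\rho_0)+\sum_{j\ge0}\Big(Z(2^{j+1}\rho_0)-\tfrac12\,4^j\rho_0^2\Big)_+ .$$

Since $(z-s)_+\le z^3/s^2$ for $z\ge0$ and $s>0$, the $j$th term has norm at most $C2^{-j}\rho_0^2$. Summing over $j$ completes the proof. ∎

*Proof of Theorem 5.* Let $\bar f$ be a $\mathcal G$-measurable minimizer of $\bar Q$ over $\mathcal F$, and let $r=Y-\bar f$. Define $h$ and $\Gamma$ as in Lemma 3. Convexity of $\mathcal F$ and first-order optimality give

$$\bar Q(\hat f)-\bar Q(\bar f)\ge|h|_{\mathcal C}^2+|h|_{\mathcal R}^2 .$$

The functions $\phi_k(s)=g_k[r_k^2-\min\{1,(r_k-s)^2\}]$, $k\in\mathcal C$, are $2u$-Lipschitz and vanish at zero. Since $|r_k-h_k|\le1$, equation (2) gives

$$\Gamma+|h|_{\mathcal C}^2+|h|_{\mathcal R}^2\le\sum_{\mathcal C}\xi_k\phi_k(h_k).$$

Apply Lemma 5 conditionally on $\mathcal G$, with $\mathcal H=\mathcal F-\bar f$. We obtain

$$\Gamma+\tfrac12|h|_{\mathcal C}^2+|h|_{\mathcal R}^2\le\Delta,\qquad\|\Delta\|\le Cdu^2 .$$

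So the last two terms of (4) are at most $Cu\sqrt d$. Applying Lemma 5 again with $\phi_k(s)=\pm us$ gives variables $\Delta_\pm$ that satisfy the same norm bound, and

$$u\Big|\sum_{\mathcal C}\xi_kh_k\Big|\le\tfrac12|h|_{\mathcal C}^2+\Delta_++\Delta_-\le\Delta+\Delta_++\Delta_- .$$

Thus (4) is at most $4m+Cdu$, which proves the risk formula after rescaling. The oracle inequality follows from $\mathbb E\min_f\hat v(f)\le\min_fv(f)$.

If $\mathcal F$ contains the constants, then $\min_{f\in\mathcal F}\hat v(f)\le\hat v_{\min}$. Theorem 3 and Lemma 4, applied at the $t$ attaining $\varepsilon_d$, give $(\mathbb E\hat v_{\min})^{1/2}\le R^*+4M\varepsilon_d$. This proves the final claim. ∎
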